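# INACCESSIBLE SOLUTIONS OF RANDOM COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Todd extended the algorithms of Lemke and of Lemke and Howson by restarting, with every label, from every complementary solution found. This search reaches the solutions in one component of a graph, and small examples show that there can be others. We prove that for large Gaussian problems there almost always are, and that relaxing complementarity much further does not help. Let $r=o(n)$. With probability tending to one, an $n\times n$ bimatrix game with independent standard normal payoffs has at least $2^r$ equilibria that cannot be joined to one another, or to the starting solution, by any feasible path on which at most $r$ complementarity conditions fail at a time. If $n$ conditions may fail, every equilibrium can be reached. We obtain the same separation for Todd's bounded form of the linear complementarity problem with independent standard normal data.

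## 1. Introduction

Given an $n\times n$ matrix $M$ and an $n$-vector $q$, the linear complementarity problem (LCP) asks for $w,z\ge0$ with $w=Mz+q$ and $w^Tz=0$. Lemke's algorithm [12] may end on a ray without finding them. Todd [19] removed the rays by passing to the bounded system

$$w=Mz+q+ez_0,\qquad w_0=k-z_0-e^Tz,\qquad w,z,w_0,z_0\ge0. \tag{1}$$

Here $e$ is a vector of ones, and $k$ exceeds $z_0+e^Tz$ at every vertex of the system without $w_0$. The complementarity conditions are $w_iz_i=0$ for $i=0,\dots,n$. A point satisfying all of them is a *complementary solution*. It is *desirable* if $z_0=0$, and then it solves the LCP. The *starting solution* is $z=0$, $z_0=k$.

A game with $n\times n$ payoff matrices $A,B$ has a similar form [17, 19, 21]. Let $E$ be the matrix of ones, choose $c\ge0$ so that $A+cE$ and $B+cE$ are positive, and consider

$$(A+cE)y\le e,\qquad (B+cE)^Tx\le e,\qquad x,y\ge0. \tag{2}$$

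There are $2n$ complementarity conditions: if $x_i>0$, row $i$ of the first system is tight, and if $y_j>0$, row $j$ of the second is tight. The origin is the starting solution. The other complementary solutions are, after scaling, the Nash equilibria.

For either polytope, let

$$X_r=\{\text{feasible points at which at most } r \text{ complementarity conditions fail}\}.$$

In a nondegenerate problem $X_1$ is Todd's graph $G$, the union of all almost complementary paths and cycles. For games it contains the Lemke–Howson paths [13] for all labels. Algorithm 1 of [19], run to exhaustion, finds the complementary solutions in the component of the starting solution. We call the others *inaccessible*. Todd suggested the connectedness of $G$ as a way to identify problems that his algorithm solves.

Inaccessible solutions exist. There is an LCP of order 7 with such solutions in [19], and a game due to Wilson in [17]; see also [4, 7, 20]. Later work established that Lemke–Howson paths can be exponentially long [16] and that their endpoints are PSPACE-hard to compute [10]. All these instances are specially constructed. They leave open whether inaccessibility is exceptional, and whether it disappears if a few more conditions may fail along the way.

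For random games, McLennan and Berg [14] showed that the expected number of equilibria is exponential. Berg and Weigt [8] studied the typical number by the non-rigorous replica method. Bárány, Vempala and Vetta [6] showed that an equilibrium of small support usually exists. We know of no earlier theorem on the connectedness of $G$ for random data, or on $X_r$ for large $r$.

In §2 we state our results. In §3 we describe how to plant an equilibrium in a random game, and in §4 we show that the planted equilibrium is enclosed by a barrier. In §5 we show that such equilibria occur without planting. The proofs are completed in §6.

## 2. The Results

We write "whp" for "with probability tending to one as $n\to\infty$". Throughout, $r=r(n)$ is any sequence of positive integers with $r/n\to0$.

**Theorem 1.** *Let the entries of $A$ and $B$ be independent standard normal variables. Then whp the set $X_r$ for (2) has at least $2^r$ connected components that contain an equilibrium and do not contain the starting solution.*

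The condition on $r$ cannot be dropped. In any game we may start at an equilibrium, shrink $y$ to zero, and then shrink $x$ to zero. This path lies in $X_n$.

**Corollary.** *For each $\eta>0$ there is $\delta>0$ such that, for all large $n$, the conclusion of Theorem 1 holds for $r=\lceil\delta n\rceil$ with probability at least $1-\eta$. In that event $G$ has at least $2^{\delta n}$ components containing inaccessible equilibria.*

*Proof.* Otherwise there are $n_1<n_2<\cdots$ such that the statement fails at $n_i$ for $\delta=1/i$. Taking $r(n_i)=\lceil n_i/i\rceil$ contradicts Theorem 1. The last assertion follows from $X_1\subseteq X_r$. ∎

**Theorem 2.** *Consider the set $X_r$ for (1).*

*a) Let the entries of $M$ and $q$ be independent standard normal variables. Then whp $X_r$ has at least $2^r$ components that contain a complementary solution and not the starting solution.*

*b) Fix $\mu>0$. Let the entries of $M$ be independent $N(\mu,1)$ variables, and let $a$ be an independent standard normal vector. Then whp the following holds for $q=-e-\sigma a$ and all sufficiently small $\sigma>0$ (depending on $M$ and $a$): $X_r$ has at least $2^r$ components that contain a desirable solution and not the starting solution.*

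The idea is to look for equilibria at which many unused strategies, the *guards*, are nearly best responses and do unusually well against one another. The guards then act like the bounding constraint in (1), but on a very small scale. They block every direction in which a nearly complementary path could leave.

Several techniques come from the study of random constraint satisfaction. These are the transfer from a planted model [2], the reweighting of a second moment to cancel its linear term [3], and the conditioning of a second moment on a few linear statistics [9]. The treatment of exceptional rows in §6 follows Talagrand's method of adding constraints [18]. Isolated solutions of the symmetric perceptron [1, 15] are an analogous phenomenon.

We use three known results. The *width* of a set $\mathcal D$ is $\operatorname{wid}\mathcal D=\mathbb E\max_{d\in\mathcal D}\xi^Td$, with $\xi$ standard normal.

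**(K)** (Kac–Rice formula [5, Theorems 6.2 and 6.4].) Let $Q$ be an almost surely nonsingular square matrix whose entries are linear functions of a Gaussian array $A$. Suppose $Qz$ has a nondegenerate Gaussian density $p_z$ for every $z$ in an open set $\mathcal U$. Then for Borel $F\ge0$,

$$\mathbb E\left[\frac{F(A,Q^{-1}e)\,\mathbf 1\{Q^{-1}e\in\mathcal U\}}{|\det Q|}\right]=\int_{\mathcal U}\mathbb E[F(A,z)\mid Qz=e]\,p_z(e)\,dz .$$

**(M)** (Gordon [11], with Gaussian concentration.) Let $\Gamma$ be a standard normal $a\times b$ matrix, and let $\mathcal D,\mathcal L$ be compact sets of unit vectors. Each of the following events has probability at most $\exp(-t^2/2)$:

$$\|\Gamma\|>\sqrt a+\sqrt b+t,\qquad \min_{d\in\mathcal D}\max_{\lambda\in\mathcal L}\lambda^T\Gamma d<\operatorname{wid}\mathcal L-\operatorname{wid}\mathcal D-t .$$

**(C)** (Gordon [11].) Let $(g_{pi})$ and $(g^*_{pi})$ be centered Gaussian arrays. Suppose their covariances agree for equal $p$, and $\mathbb E g_{pi}g_{p'i'}\le\mathbb E g^*_{pi}g^*_{p'i'}$ for $p\ne p'$. Then, for any numbers $\zeta_i$, the probability that every $p$ has an $i$ with $g_{pi}>\zeta_i$ is at most the corresponding probability for $g^*$.

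## 3. Planted Solutions

Increasing $r$ strengthens the theorems, so we assume $r\ge n/\log n$. Put $L=\lfloor\sqrt{n/r}\rfloor$. Then $L\to\infty$, $L\le\sqrt{\log n}$ and $r\le n/L^2$. Let $\varphi,\Phi$ be the standard normal density and distribution function, and define $\tau>0$ by

$$L\varphi(\tau)=\tau .$$

Thus $\tau^2\sim2\log L$ and $\tau^2\le2\log L$.

We use three constants: $\gamma\le1/40$, fixed in §5; $\varepsilon=\gamma/12$; and $\beta$, fixed in §4 in terms of $\varepsilon$. Constants denoted $C$ do not depend on these three, while constants denoted $C'$ may. We always take $n$ large. The Euclidean norm is $|\cdot|$.

Until §6 we work with the polyhedra $\{y\ge0:Ay\le e\}$ and $\{x\ge0:B^Tx\le e\}$. Row $i$ is *tight* at $y$ if $(Ay)_i=1$. Everything said about $A$ applies equally to $B^T$. For use in Theorem 2, we also allow $A$ an extra column $n+1$.

**Blocks.** Split $\{1,\dots,n\}$ into $\lfloor n/L\rfloor$ blocks of size $L$, with fewer than $L$ indices left over. Call $\lfloor n/2L\rfloor$ of the blocks *main* and the rest *spare*. At each stage let $H$ be the union of the surviving main blocks. While some surviving block contains an $i$ such that row $i$ of $A$ or of $B^T$ has a sum over $H$ exceeding $L^{1/4}\sqrt n$ in absolute value, delete the first such block.

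When this process stops, let $h=\mathbf 1_H/\sqrt{|H|}$. Let $\mathcal F$ be generated by the history of the process, the columns of $A$ and $B^T$ in deleted main blocks, and the vectors $Ah$ and $B^Th$. Call $\mathcal F$ *regular* if at most $n/L^3$ blocks were deleted and $|Ah|,|B^Th|\le3\sqrt n$.

**Lemma 1.** *$\mathcal F$ is regular whp. Given $\mathcal F$, the rows of $A$ and $B^T$ are independent. The projection of each row on the space of vectors that are orthogonal to $h$ and vanish on deleted main blocks is standard normal.*

*Proof.* Fix a block, and run the process without ever inspecting or deleting it. This modified process is independent of the block's $2L$ rows, and it agrees with the true process until the block is deleted. So deletion requires one of those rows to have a large sum over some member of an independent nested sequence of sets. By the maximal inequality for a Gaussian random walk, this has probability at most $4L\exp(-\sqrt L/2)$. Markov's inequality now bounds the number of deletions, and (M) bounds $|Ah|$ and $|B^Th|$.

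Whether a given history occurs is determined by the columns and row sums listed for that history. These are linear functions independent of the stated projections, which proves the rest. ∎

Assume $\mathcal F$ is regular. Let $s\sim n/2L$ be the number of surviving main blocks, so that $|H|=sL$. Let $N=\lfloor\varepsilon s\rfloor$. The first $N$ surviving spare blocks are the *guard blocks*, and $H'$ is their union.

An index in no surviving block is *late*. There are at most $2n/L^2$ late indices. **We ignore the late rows of $A$ and $B^T$ until §6**, except where they are mentioned explicitly. All columns are retained. With $m=Ah$, every remaining row has $|m_i|\le2L^{1/4}$.

**Placements.** A *selection* $(I,R)$ consists of a set $I$ with one index from each surviving main block, and a set $R$ with one index from each guard block. A *placement* $p=(I,R;J,T)$ is a selection of rows together with a selection of columns. For $B^T$ the two selections exchange roles. The sets $I,J$ will be the supports of an equilibrium, and $R,T$ its guards.

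Let $c_0=\sqrt{3/7}$, and let the *weights* $\omega_1,\dots,\omega_s$ be independent and uniform on $[c_0,2c_0]$. They have second moment 1; write $\bar\omega$ for their mean. Call $\omega$ *regular* if

$$\Big|\sum_b\omega_b-s\bar\omega\Big|<\tau\sqrt s,\qquad\Big|\sum_b\omega_b^2-s\Big|<\tau\sqrt s .$$

This holds whp. Let $y$ have entry $\omega_b/(\tau\sqrt s)$ at the element of $J$ in block $b$, and zeros elsewhere. Put

$$\tilde y=y-(h^Ty)h,\qquad \hat y=\tilde y/|\tilde y|,\qquad \tau_i=\frac{1-m_i\,h^Ty}{|\tilde y|}.$$

We have $0\le h^Ty\le|y|/\sqrt L$. Hence, for regular $\omega$,

$$|y|,\ |\tilde y|=\frac{1+O(1/L)}{\tau},\qquad \tau_i=\tau+O(L^{-1/4}). \tag{3}$$

In particular $\varphi(\tau_i)\sim\tau/L$. If $g=A\hat y$, then

$$(Ay)_i=1-(\tau_i-g_i)|\tilde y|. \tag{4}$$

**The planted law.** We prescribe a law $\nu_i$ for each $g_i$. Put $u=\tau-1/\tau$. Let $t_i=\tau_i$ on $H$, $t_i=\tau_i-\tau^{-4}/2$ on $H'$, and $t_i=0$ elsewhere.

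- For $i\in I$, $\nu_i$ is the point mass at $\tau_i$.
- For $i\in R$, $\nu_i$ is uniform on $[\tau_i-\tau^{-4},\tau_i]$. Write its density as $\psi_i\varphi$. Then $\psi_i\le2\tau^3L$.
- For the other rows, called *unselected*, $\nu_i$ has density $\psi_i\varphi$. Here $\psi_i$ equals $b_i=t_i/((L-1)\varphi(u))$ on $(-\infty,-u)$, equals a normalizing constant $\alpha_i$ on $[-u,u]$, and vanishes on $(u,\infty)$.

Since $\varphi(u)\sim\exp(1)\tau/L$, we have $0\le b_i\le1/2$, $\Phi(-u)=O(1/L)$ and $\alpha_i=1+O(1/L)$. So for unselected rows

$$\psi_i\le1+C/L,\qquad\int(\psi_i-1)^2\varphi\le C/L. \tag{5}$$

In all three cases the mean of $\nu_i$ is

$$\mu_i=t_i\,\frac{L\cdot\mathbf 1\{i\in I\cup R\}-1}{L-1}. \tag{6}$$

The point of this choice is that $\mu_i$ averages to zero over a random selection. Note that $t_i$ depends on the weights but not on the selections.

Finally, let

$$\chi_R=\mathbf 1_R-\mathbf 1_{H'}/L,\qquad \chi_T=\mathbf 1_T-\mathbf 1_{H'}/L,\qquad \Theta=\frac{\beta}{\sqrt s}\,\chi_R\chi_T^T .$$

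To *plant* $p$, draw $\omega$, and discard the outcome if $\omega$ is not regular. Otherwise draw independent $g_i\sim\nu_i$ and replace $A$ by

$$\hat A=A+(g-A\hat y)\hat y^T+\Theta. \tag{7}$$

By (4), $\hat Ay\le e$, with equality on $I$.

We need the density of $\hat A$ with respect to the law of $A$ given $\mathcal F$. Let $K_\rho(g,g')$ be the standard bivariate normal density with correlation $\rho$, divided by $\varphi(g)\varphi(g')$. Primes refer to a second placement $p'$ with independent weights $\omega'$.

**Lemma 2.** *Condition on a regular $\mathcal F$.*

*a) The density of $\hat A$ is $f_p=f_p^0f_p^1$, where*

$$f_p^0=D_p\prod_{i\notin I}\psi_i(g_i),\qquad D_p=\frac{(\tau\sqrt s/c_0)^s}{|\det A_{IJ}|}\prod_{i\in I}\frac{|\tilde y|}{\varphi(\tau_i)},\qquad f_p^1=\exp\big(\langle\Theta,A\rangle-\tfrac12\langle\Theta,\Theta\rangle\big).$$

*Here $y_J=A_{IJ}^{-1}e$ and $g=A\hat y$, and we set $D_p=0$ unless $y$ corresponds to regular weights. Also $\mathbb ED_p\le1$.*

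*b) With $V=|R\cap R'|-N/L$ and $V^*=|T\cap T'|-N/L$, we have $\mathbb Ef^1_pf^1_{p'}=\exp(\beta^2VV^*/s)$.*

*c) If $I\ne I'$, then*

$$\mathbb Ef^0_pf^0_{p'}=\mathbb E_{\omega,\omega'}\Big[\mathbf 1\{\omega,\omega'\text{ regular}\}\prod_i\Lambda_i\Big],\qquad \Lambda_i=\iint K_\rho\,d\nu_i\,d\nu_i',\quad\rho=\hat y^T\hat y'.$$

*Proof.* The factor $f^0_p$ involves only the columns in $H$. The factor $f_p^1$ involves only the columns in $H'$, which are independent of these and standard normal. It is the usual density for a shift of the mean. Part (b) follows from $\chi_R^T\chi_{R'}=V$ and $\chi_T^T\chi_{T'}=V^*$.

For (a), apply (K) to $Q=A_{IJ}$. The density of $y_J$ is $(\tau\sqrt s/c_0)^s$, and the density of $(Ay)_i$ at 1 is $\varphi(\tau_i)/|\tilde y|$. So weighting by $D_p$ draws $\omega$ and conditions on $g_I=\tau_I$. The remaining factors give the other $g_i$ their laws.

For (c), apply (K) to the block diagonal matrix with blocks $A_{IJ}$ and $A_{I'J'}$, on the set where $\tilde y,\tilde y'$ are not parallel. The rows are independent, and $(g_i,g_i')$ has density $K_\rho\varphi\varphi$, which gives the product.

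It remains to check that the parallel case is null on both sides. The vector $\tilde y$ is positive on $J$ and negative on $H\setminus J$. So $\tilde y,\tilde y'$ are parallel only if $J=J'$ and $y,y'$ are parallel. This is a null event for independent weights. On the left side it would force $(Ay)_i=(Ay)_{i'}$ for some $i\in I'\setminus I$ and another $i'\in I'$. That is also null, because $(Ay)_i$ has a density given the other rows. ∎

## 4. The Barrier

Put $\Delta=\tau^{-4}$ and $\ell_0=\lceil s/\tau^3\rceil$. Let $\operatorname{out}(y')$ be the number of nonzero coordinates of $y'$ outside $J\cup T$. Let $c_1>0$ be a small absolute constant.

We say that $A$ is *guarded at $p$* if $f_p(A)>0$ and the following conditions hold. In the last two, $y'$ ranges over all $y'\ge0$ with $Ay'\le e$ and $|y'-y|\le\Delta$.

- **(G1)** $|\det A_{IJ}|\ge(c_1\sqrt s)^s$.
- **(G2)** If $\ell\ge\ell_0$ and $\operatorname{out}(y')\le\ell$, then fewer than $\ell/2$ rows outside $I\cup R$ are tight at $y'$.
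- **(G3)** If $\operatorname{out}(y')\le\ell_0$ and all but at most $\ell_0$ rows of $I$ are tight at $y'$, then $|y'-y|<\Delta$.

**Lemma 3.** *Let $A$ and $B^T$ be guarded at $p$, with vectors $y$ and $x$. Let $(x',y')$ be feasible, with $|x'-x|\le\Delta$ and $|y'-y|\le\Delta$. If at most $r$ complementarity conditions fail at $(x',y')$, then both distances are less than $\Delta$.*

*Proof.* Let $\ell=\max(\operatorname{out}(x'),\operatorname{out}(y'))$, where $\operatorname{out}(x')$ refers to $I\cup R$. Suppose $\ell\ge\ell_0$, say with $\operatorname{out}(x')=\ell$. At most $2n/L^2$ of these $\ell$ indices are late. By (G2), fewer than $\ell/2$ of the others are tight at $y'$. So more than $\ell_0/2-2n/L^2\ge r+1$ conditions fail, a contradiction.

Thus $\ell<\ell_0$. A row $i\in I$ that is not tight at $y'$ either gives a failed condition or has $x_i'=0$. Since $x_i\ge c_0/(\tau\sqrt s)$, the latter occurs for at most $Cs/\tau^6$ indices. So at most $\ell_0$ rows of $I$ are not tight, and (G3) gives $|y'-y|<\Delta$. The argument for $x'$ is symmetric. ∎

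**Lemma 4.** *Let $\beta$ be large enough in terms of $\varepsilon$. Choose $p$ uniformly given $\mathcal F$, and plant it. Then whp $\hat A$ is guarded at $p$.*

*Proof.* Write $\Gamma$ for the original matrix in (7). We impose three conditions on $\Gamma$. Fix a set of deleted blocks, a placement and regular weights. Each condition will then fail with probability at most $\exp(-s/C')$ under the unconditional law of $\Gamma$. There are only $\exp(o(s))$ sets of at most $n/L^3$ blocks, and $(p,\omega)$ depends on $\Gamma$ only through the deleted set. So the conditions hold whp for the actual choice.

*Condition 1.* Let $z_2,\dots,z_s$ be an orthonormal basis of the vectors supported on $J$ and orthogonal to $\tilde y$. Then

$$\hat A_{IJ}[y,z_2,\dots,z_s]=[e,\Gamma_{IJ}z_2,\dots,\Gamma_{IJ}z_s].$$

Since $|y|\le1$, it follows that $|\det\hat A_{IJ}|$ is at least $\sqrt s$ times a product of independent chi variables with $1,\dots,s-1$ degrees of freedom. We require this lower bound to be at least $(c_1\sqrt s)^s$, which gives (G1). A chi variable with $j$ degrees of freedom has moment of order $-1/2$ at most $Cj^{-1/4}$. So Markov's inequality bounds the failure probability by $(C\sqrt{c_1})^s$.

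*Condition 2.* For every $\ell\ge\ell_0$, every submatrix of $\Gamma$ with at most $\ell$ rows outside $I\cup R$ and at most $\ell$ columns outside $J\cup T$ has squared norm at most $C(s+\ell\tau^2)$. This follows from (M) and a union bound, since there are at most $\exp(2\ell\tau^2)$ maximal such submatrices.

*Condition 3.* Put $\eta=(\varepsilon/20)^2$. Let $\mathcal D$ be the set of unit vectors $d$ with $\operatorname{out}(d)\le\ell_0$ and $\|d_T\|_1\le\eta\sqrt s$. For $I_0\subset I$ of size $\ell_0$, let $\mathcal L(I_0)$ be the set of unit vectors $\lambda$, indexed by $I\cup R$, with

$$\lambda_{I_0}=0,\qquad\lambda_R\ge0,\qquad e^T\lambda=0 .$$

We require that, for every $I_0$,

$$\min_{d\in\mathcal D}\ \max_{\lambda\in\mathcal L(I_0)}\lambda^T\Gamma d\ \ge\ \varepsilon\sqrt s/20. \tag{8}$$

To bound the failure probability, we estimate the two widths. The coordinates in $J$ contribute at most $\sqrt s$ to $\operatorname{wid}\mathcal D$. Those outside $J\cup T$ contribute $O(\sqrt{\ell_0\tau^2})=o(\sqrt s)$. On $T$ we use

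$$|\xi_j|\le\eta^{-1/2}+\sqrt\eta\,\xi_j^2/4,$$

with the 1-norm bound for the first term and Cauchy–Schwarz for the second. This contributes at most $2\sqrt{\eta s}$. Hence

$$\operatorname{wid}\mathcal D\le(1+\varepsilon/10+o(1))\sqrt s .$$

For $\mathcal L(I_0)$, take $\lambda$ proportional to $\xi_i-\zeta$ on $I\setminus I_0$ and to $\max(\xi_i,0)$ on $R$, with $\zeta$ chosen to make the sum zero. By the law of large numbers, $\zeta\to\varepsilon/\sqrt{2\pi}$ and

$$\frac{\xi^T\lambda}{\sqrt s}\to\frac{1+\varepsilon/2}{\sqrt{1+\varepsilon/2+\varepsilon^2/2\pi}}\ge1+\varepsilon/5 .$$

The maximum defining the width is nonnegative, so $\operatorname{wid}\mathcal L(I_0)\ge(1+\varepsilon/5-o(1))\sqrt s$. Now (M), with a union bound over the $\exp(o(s))$ sets $I_0$, gives (8).

*Deduction of (G2).* Write $y'-y=ty+d$ with $\tilde y^Td=0$. Thus $t=\tilde y^T(y'-y)/|\tilde y|^2$, and (3) gives $|t|\le2\tau^{-3}$ and $|d|\le3\Delta$. Outside $J$ the vector $d$ agrees with $y'$. By (7),

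$$\hat Ay'=(1+t)\hat Ay+(\Gamma+\Theta)d. \tag{9}$$

An unselected row has $g_i\le u$, so $(\hat Ay)_i\le1-\tau^{-2}/2$ by (3) and (4). It can therefore be tight at $y'$ only if $((\Gamma+\Theta)d)_i\ge\tau^{-2}/4$. Suppose $\lceil\ell/2\rceil$ such rows are tight. Condition 2 and $\|\Theta\|\le\beta\sqrt s$ give

$$\ell\tau^{-4}/32\le C'(s+\ell\tau^2)\Delta^2\le C'\ell\tau^{-5},$$

which is false for large $n$.

*Deduction of (G3).* Suppose its hypotheses hold and $|y'-y|=\Delta$. Choose $I_0$ to contain the rows of $I$ that are not tight. Since $\Theta$ vanishes on the rows in $I$, (9) gives

$$(\Gamma d)_i+t=0\qquad(i\in I\setminus I_0). \tag{10}$$

Condition 2 then yields $|t|\le C|d|$. Hence $\Delta\le|d|+|t||y|\le2|d|$.

For $i\in R$ we have $(\hat Ay)_i\ge1-2\tau^{-5}$. So (9) and feasibility give

$$(\Gamma d)_i+t+(\Theta d)_i\le3\tau^{-5}\le6|d|/\tau .$$

Since $d_T\ge0$, we also have $\chi_T^Td\ge(1-1/L)\|d_T\|_1-\sqrt{\ell_0}\,|d|/L$. Therefore

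$$(\Gamma d)_i+t+\frac{\beta\|d_T\|_1}{2\sqrt s}\le o(1)|d|\qquad(i\in R). \tag{11}$$

Average (11) over $R$ and use Condition 2. This gives $\|d_T\|_1\le C\sqrt s\,|d|/(\beta\sqrt\varepsilon)$. We fix $\beta$ so large that this forces $d/|d|\in\mathcal D$.

For every $\lambda\in\mathcal L(I_0)$, (10) and (11) now give

$$\lambda^T\Gamma d=\sum_i\lambda_i\big((\Gamma d)_i+t\big)\le o(\sqrt s)\,|d| .$$

This contradicts (8). ∎

## 5. The Second Moment

Let $\bar f_p(A)$ equal $f_p(A)$ if $A$ is guarded at $p$, and zero otherwise. Put $F_p=\bar f_p(A)\bar f_p(B^T)$. Call two placements *close* if

$$|I\cap I'|+|J\cap J'|>\gamma s .$$

Let $Z$ be the average of $F_p$ over all placements. Let $Y$ be the average of $F_pF_{p'}\mathbf 1\{p,p'\text{ close}\}$ over all ordered pairs. In the next two lemmas, expectations are conditional on a regular $\mathcal F$, and the bounds are uniform in $\mathcal F$.

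**Lemma 5.** *$\mathbb EY\le(C'\tau^{-\gamma/4})^s$.*

*Proof.* Let $a=|I\cap I'|$. We first show that

$$\mathbb E\,\bar f_p(A)\bar f_{p'}(A)\le C'^{\,s}(L/\tau)^a(\tau^3L)^{|R\cap R'|}. \tag{12}$$

By Lemma 2(b), the factors $f^1$ contribute at most $\exp(\beta^2s)$. It remains to treat the factors $f^0$, on the event (G1).

Suppose $a\le s-3$, and use Lemma 2(c). A row unselected in either placement has $\Lambda_i\le1+C/L$ by (5). Together these rows contribute at most $C^s$. A row in $R\cap R'$ has $\Lambda_i\le2\tau^3L$. A row in $I\cap I'$ has

$$\Lambda_i\le\frac{(1-\rho^2)^{-1/2}}{\sqrt{2\pi}\,\varphi(\tau_i)}\le\frac L\tau(1-\rho^2)^{-1/2}.$$

Now $|\tilde y'|\sqrt{1-\rho^2}$ is at least the distance from $y'$ to the span of $y$ and $h$. Restricting to the coordinates in $J'$, we obtain

$$\sqrt{1-\rho^2}\ge\operatorname{dist}(\omega',\mathcal V)/(2\sqrt s)$$

for a plane $\mathcal V$ that does not depend on $\omega'$. Comparing volumes, the probability that this distance is at most $t\sqrt s$ is at most $C^st^{s-2}$. As $a\le s-3$, the expectation of $(1-\rho^2)^{-a/2}$ over regular weights is at most $C^s$. This proves (12) in the first case.

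Suppose $a\ge s-2$. By (G1) and (3),

$$D_p\le C^s(L/\tau)^s\le(2C)^s(L/\tau)^a .$$

Condition on the rows in $I\cup I'$, which determine $y,y',D_p$ and $D_{p'}$. The factors $\psi_i,\psi_i'$ belonging to these rows are bounded by (5). Each other row contributes at most $\min(\sup\psi_i,\sup\psi_i')$, as before. Since $\mathbb ED_{p'}\le1$, (12) follows.

Two independent uniform placements agree in each of their $2(s+N)$ choices independently, with probability $1/L$. There are at most $2^{4s}$ patterns of agreement. Applying (12) to both matrices, the powers of $L$ cancel, and

$$\mathbb EY\le C'^{\,s}\tau^{-\gamma s+6N}.$$

Finally, $6N\le\gamma s/2$. ∎

**Lemma 6.** *If $\gamma$ is a small enough absolute constant, then $\mathbb EZ^2\le1+o(1)$.*

*Proof.* By Lemma 5 we need consider only pairs that are not close. We replace $\bar f$ by the larger $f$ and use Lemma 2, with regular weights.

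*Step 1: the correlation.* Let $\iota_b$ indicate that $J$ and $J'$ agree in block $b$, and put

$$U=\sum_b\big(\omega_b\omega_b'\iota_b-\bar\omega^2/L\big).$$

Directly from the definition of $\tilde y$,

$$\tau^2s\,\tilde y^T\tilde y'=\sum_b\omega_b\omega_b'\iota_b-\frac{(\sum\omega_b)(\sum\omega_b')}{sL}=U+O(\tau\sqrt s/L).$$

Hence

$$|\rho|\le3\Big(\frac{|J\cap J'|}{s}+\frac1L\Big)\le\frac1{10},\qquad s\rho^2\le\frac{CU^2}{s}+o(1). \tag{13}$$

*Step 2: the row factors.* We claim that

$$\prod_i\Lambda_i\le\exp(\rho S+Cs\rho^2),\qquad S=\sum_i\mu_i\mu_i'. \tag{14}$$

If row $i$ is unselected in both placements, expand $\psi_i,\psi_i'$ in Hermite polynomials. The coefficients of degree zero are 1, and those of degree one are $\mu_i,\mu_i'$. So (5) gives

$$\Lambda_i\le1+\rho\mu_i\mu_i'+C\rho^2/L .$$

There are at most $3sL$ such rows.

If row $i$ is selected in $p$ only, then $\Lambda_i$ is the average over $g\sim\nu_i$ of

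$$\alpha_i'\Phi(u_+)-(\alpha_i'-b_i')\Phi(u_-),\qquad u_\pm=\frac{\pm u-\rho g}{\sqrt{1-\rho^2}} .$$

At $\rho=0$ this expression has value 1 and derivative $g\mu_i'$. For $|\rho|\le1/10$ we have $|u_\pm|\ge0.8\tau$, so its second derivative is $O(\tau^3\varphi(0.8\tau))=O(1)$. Thus $\Lambda_i\le1+\rho\mu_i\mu_i'+C\rho^2$. The same holds if the row is selected in $p'$ only.

If row $i$ is selected in both placements, then $g,g'>0$, and $g^2+g'^2\ge2gg'$ gives

$$K_\rho(g,g')\le\exp\Big(\rho^2+\frac{\rho gg'}{1+\rho}\Big)\le\exp(\rho^2+\rho gg').$$

The product $gg'$ varies over an interval of length at most 1. So Hoeffding's lemma gives $\Lambda_i\le\exp(\rho\mu_i\mu_i'+2\rho^2)$.

At most $4s$ rows are selected in one placement or both. Multiplying the bounds proves (14).

*Step 3: averaging.* We must now bound the mean of $\exp\Xi$ over pairs that are not close and over regular weights. Here $\Xi$ is the sum, for $A$ and for $B^T$, of

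$$\rho S+Cs\rho^2+\beta^2VV^*/s .$$

Let $j$ be the total number of agreements between $p$ and $p'$. Then $j\le\gamma s+2N\le2\gamma s$. By (6), a block contributes $O(\tau^2)$ to $S$ if the row selections agree there, and $O(\tau^2/L)$ otherwise. Therefore

$$|U|,\ |V|,\ |V^*|\le C(j+s/L),\qquad|S|\le C\tau^2(j+s/L). \tag{15}$$

Put $\theta=L^{-1/2}$. If $j>\theta s$, then (13) and (15) give

$$\Xi\le(C\tau^2+C')j^2/s\le2\gamma(C\tau^2+C')j .$$

We fix $\gamma$ so small that this is at most $(j/4)\log L$ for large $n$. This is possible because $C$ is absolute and $\tau^2\le2\log L$. The probability of $j$ agreements is at most $\binom{4s}{j}L^{-j}\le(12L^{-1/2})^j$. So this range contributes at most

$$\sum_{j>\theta s}(12L^{-1/4})^j=o(1).$$

If $j\le\theta s$, use $|\rho S|\le s\rho^2+S^2/s$ and (13) to obtain

$$\Xi\le o(1)+\frac{C'}{s}\sum_WW^2 .$$

Here $W$ runs over six variables: $V$, $V^*$, and the variables $U,S$ for each matrix.

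Each $W$ is a sum of at most $2s$ independent centered terms, one for each block. The terms are bounded by $C\tau^2$ and have variance at most $C\tau^4/L$. For $U$ this holds under the unrestricted law of the weights. For $S$ it holds conditionally on regular weights, by (6); we set $S=0$ for other weights.

By (15), $|W|\le C\tau^2\theta s$ in the present range. Let $\bar W$ equal $W$ when this bound holds, and zero otherwise. Bernstein's inequality gives

$$\mathbb P(|\bar W|\ge t)\le2\exp\big(-t^2/(C\tau^4\theta s)\big)\qquad(t>0).$$

Since $\tau^4\theta\to0$, it follows that $\mathbb E\exp(6C'\bar W^2/s)=1+o(1)$. By Hölder's inequality, this range contributes at most $1+o(1)$. ∎

**Lemma 7.** *Whp there are at least $\lfloor\tau^{\gamma s/16}/2\rfloor$ placements, no two of them close, at each of which both $A$ and $B^T$ are guarded.*

*Proof.* Set $Z=0$ when $\mathcal F$ is not regular. By Lemma 2(a), $\mathbb EZ$ is the probability that planting a uniform placement leaves both matrices guarded. By Lemma 4 this tends to 1. Lemma 6 then shows that $Z\to1$ in probability. By Lemma 5, whp $Y\le\tau^{-\gamma s/8}$.

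Suppose $Z\ge1/2$ and this bound on $Y$ holds. Draw the stated number of placements independently, with probabilities proportional to $F_p$. Two draws are close with probability $Y/Z^2\le4\tau^{-\gamma s/8}$. The expected number of close pairs is thus at most $1/2$, so some outcome has none. Each placement is close to itself, so the draws in that outcome are distinct. ∎

## 6. Proofs of the Theorems

We first restore the late rows.

**Lemma 8.** *Whp at least $2^s$ of the placements in Lemma 7 have vectors $y,x$ that also satisfy the late inequalities of $Ay\le e$ and $B^Tx\le e$.*

*Proof.* Condition on $\mathcal F$ and on all rows that are not late. These determine the family of Lemma 7 and its vectors. Let $i$ range over the late rows of both matrices, which number $o(s)$.

For a row of $A$ put $g_{pi}=(A\hat y_p)_i$, and define $g_{pi}$ likewise for a row of $B^T$. By Lemma 1 these variables are standard normal, and they are independent for different $i$. By (13), their correlation for distinct $p$ is at most $1/10$.

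Put $\zeta_i=2|m_i|/\sqrt L$. We have $(Ay)_i=|\tilde y|g_{pi}+m_ih^Ty$ and $h^Ty\le2|\tilde y|/\sqrt L$. So row $i$ is satisfied if $g_{pi}\le-\zeta_i$. Regularity of $\mathcal F$ gives $\sum\zeta_i^2\le Cs$. Say that $p$ *passes* if $g_{pi}\le-\zeta_i$ for all $i$.

By (C), the probability that no member of a given batch of placements passes is at most the corresponding probability for

$$g^*_{pi}=\sqrt{1/10}\,\xi_i+\sqrt{9/10}\,\xi_{pi},$$

where all the $\xi$'s are independent standard normal variables. Whp $\sum\xi_i^2\le s$. Given such $\xi_i$, the placements pass independently, each with probability at least

$$\prod_i\Phi\big(-2\zeta_i-2|\xi_i|\big)\ge\exp\Big(-C\sum_i(1+\zeta_i^2+\xi_i^2)\Big)\ge\exp(-C_1s),$$

for an absolute constant $C_1$. So a batch of size $\lceil\exp(2C_1s)\rceil$ contains a passing placement with probability $1-o(1)$.

Since $\tau\to\infty$, the family contains $2^{s+1}$ disjoint batches of this size. By Markov's inequality, whp at least half of them contain a passing placement. ∎

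*Proof of Theorem 1.* Send a point $(\bar x,\bar y)$ of (2) to

$$x'=\bar x/\kappa_1,\qquad y'=\bar y/\kappa_2,\qquad\text{where }\kappa_1=1-ce^T\bar x,\quad\kappa_2=1-ce^T\bar y .$$

On the set where $\kappa_1,\kappa_2>0$, this is a homeomorphism onto the product of the polyhedra of §3. It preserves supports and tight rows.

For each placement $p$ of Lemma 8, the pair $(x,y)$ is feasible, complementary and nonzero. It therefore corresponds to an equilibrium. Let $\mathcal W_p$ be the set of points of $X_r$ with

$$\kappa_1,\kappa_2>0,\qquad|x'-x|<\Delta,\qquad|y'-y|<\Delta .$$

This set is open in $X_r$. On it $1/\kappa_1=1+ce^Tx'$ and $1/\kappa_2=1+ce^Ty'$ are bounded, so its limit points also have $\kappa_1,\kappa_2>0$. By Lemma 3, it is therefore closed as well. Hence $\mathcal W_p$ is a union of components of $X_r$.

The origin is not in $\mathcal W_p$, because $|y|>\Delta$. If the equilibrium of another placement $p'$ were in $\mathcal W_p$, we would have $|J\setminus J'|\le Cs/\tau^6$. The two placements would then be close, which is excluded. This gives $2^s\ge2^r$ components of the required kind. ∎

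*Proof of Theorem 2.* Write $M=\mu E-A_0$ and $q=-\delta e-\sigma a$. In (a), take $\mu=\delta=0$ and $\sigma=1$. In (b), take $\delta=1$. In both cases $A=(A_0,a)$ is a standard normal $n\times(n+1)$ matrix. Put $\kappa=z_0+\mu e^Tz-\delta$. Wherever $\kappa>0$,

$$y'=(z,\sigma)/\kappa\quad\text{satisfies}\quad w/\kappa=e-Ay'. \tag{16}$$

Run §§3–5 and Lemma 8 with the single matrix $A$. Use only placements with $I=J$ and $R=T$, and put $F_p=\bar f_p(A)$. We check each step.

- The proofs of Lemmas 1, 2, 4 and 8 are unchanged.
- In Lemma 3 take $x'$ to be the first $n$ coordinates of $y'$. Column $n+1$ adds at most one to $\operatorname{out}(y')$, and the bound $r+1$ in the proof allows for this.
- In Lemma 5 there is one factor (12), and closeness means $|I\cap I'|>\gamma s/2$. The bound becomes $C'^{\,s}\tau^{-\gamma s/2+3N}\le(C'\tau^{-\gamma/4})^s$.
- In Lemma 6 take $j=|I\cap I'|+|R\cap R'|$. The variables are $U$, $S$ and $V=V^*$, and Hölder's inequality needs no independence among them. Lemma 7 follows as before.

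We obtain whp $2^s$ placements, no two of them close. Each has a feasible complementary vector $y$ with $y_{n+1}=0$. Let $\mathcal W_p$ be the set of points of $X_r$ with $\kappa>0$ and $|y'-y|<\Delta$. On this set $\sigma/\kappa=y'_{n+1}<\Delta$, so $\kappa$ is bounded away from zero. As before, $\mathcal W_p$ is open and closed in $X_r$. It excludes the starting solution, which has $z=0$.

It remains to find a complementary solution of (1) in $\mathcal W_p$. The labelled face lattice of (1) is the same for every admissible $k$, and $X_r$ is a union of faces. We may therefore take $k$ as large as we please.

Almost surely no row outside $I$ is tight at $y$. Define $y(t)$ by

$$y(t)_I=A_{II}^{-1}(e-ta_I),\qquad y(t)_{n+1}=t,$$

with its other coordinates zero. For small $t>0$ this vector is feasible, satisfies conditions $1,\dots,n$, and lies within $\Delta$ of $y$. Let $v(t)=e^Ty(t)_I$. By (16), the corresponding point has $\kappa=\sigma/t$ and $e^Tz=\sigma v(t)/t$.

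In (a), $z_0=1/t$ and $z_0+e^Tz=(1+v(t))/t$. For large $k$, this equals $k$ at some small $t>0$. There $w_0=0$, so the point is a complementary solution.

In (b), $z_0=1-\sigma(\mu v(t)-1)/t$. Now $\mu v(0)\ge\mu c_0\sqrt s/\tau>1$ for large $n$. So for small $\sigma$ there is a small $t>0$ at which $z_0=0$, and the point is a desirable solution.

In both cases $z$ has support $I$. As in the proof of Theorem 1, the solution belonging to one placement therefore cannot lie in the set $\mathcal W_p$ of another. ∎

## Discussion

There are two natural ways to strengthen a complementary pivot algorithm within its polytope. One can restart from the solutions already found, as in [19], or one can let several conditions fail at once. For Gaussian games, Theorem 1 shows that no combination of the two reaches all equilibria while the number of failed conditions is $o(n)$. This holds whatever the pivot rule, running time or memory, and even for paths that leave the edges of the polytope. The obstruction is produced by Todd's own device: a bounding constraint, which closes up the paths near the starting solution, also arises by chance around exponentially many other solutions and confines the paths there.

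The results have limits. They concern square problems with Gaussian data, and the proof gives no useful estimate of how large $n$ must be. They do not cover methods that enlarge the polytope by further artificial variables. Nor do they say that most solutions are inaccessible, or that Todd's algorithm fails to find some desirable solution.

Two questions remain. Is a typical equilibrium of a Gaussian game accessible? And is there a critical constant $\delta^*$ such that $X_{\lfloor\delta n\rfloor}$ whp joins all the equilibria when $\delta>\delta^*$, and whp fails to do so when $\delta<\delta^*$? The Corollary and the path in $X_n$ show that such a constant would lie in $(0,1]$.
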